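\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Elimination of the velocity in mean field games of acceleration]{A sharp threshold for the elimination of the velocity in mean field games of acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
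We consider deterministic mean field games in which players pay $\frac\eps2|\ddot\gamma|^2$ for their acceleration. The velocity is known to be eliminated in the limit $\eps\to0$. We show that this already happens for $\eps>0$, and we find the threshold. Let the running cost be $\frac12|v|^2+G(\mu)\cdot v+F(x,\mu)$ and the terminal cost $g(x,\mu)$, with $D^2_xF\le K$ and $D_x^2g\le\sqrt K$. If $4\eps K\le1$, the following holds in every dimension and for every equilibrium, at all times before the horizon. A monokinetic initial distribution whose velocity field satisfies $Db_0\ge-1/\sqrt{2\eps}$ remains monokinetic, and any initial distribution with bounded velocities concentrates exponentially fast near a Lipschitz graph. Whenever $4\eps K>1$, both statements fail for suitable quadratic costs. For $4\eps K<1$ we deduce a Mather graph theorem for the ergodic problem on the torus. We also prove exponential concentration for general Lagrangians, uniformly convex in $v$ and with bounded second derivatives, when $\eps$ is small and the speeds are bounded.
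\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a singularly perturbed control problem some state variables are much faster than the others, and one looks for a closed description of the slow variables alone (see, e.g., \cite{AB}). This reduction of dimension is usually obtained only in the limit. Here we ask when it holds for the perturbed problem itself, in the case of mean field games (MFG) with control of acceleration.

MFG describe Nash equilibria among a continuum of small players \cite{LL,HMC}. In the models of \cite{AMMT,CM1} the state of a player is a position $x$ together with a velocity $v$. Given the distribution $\mu_t$ of the states, each player minimizes
\begin{equation}\label{eq:J}
J(\gamma)=\int_0^T\Big(\frac\eps2|\ddot\gamma|^2+L(\gamma,\dot\gamma,\mu_t)\Big)dt+g(\gamma(T),\mu_T).
\end{equation}
This leads to the system
\begin{equation}\label{eq:MFG}
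\begin{cases}
-\partial_tu+\frac1{2\eps}|D_vu|^2-v\cdot D_xu=L(x,v,\mu_t),\\
\partial_t\mu+v\cdot D_x\mu-\frac1\eps\ddiv_v(\mu D_vu)=0,\\
\mu|_{t=0}=\mu_0,\qquad u(T,x,v)=g(x,\mu_T).
\end{cases}
\end{equation}

The limit $\eps\to0$ was studied by Mendico \cite{Me}, whose work is our starting point. Along a subsequence he obtains a classical MFG when the coupling depends on positions only, and a MFG of control when $L=\frac12|v|^2+F(x,\mu)$. In the second case the limit distribution is \emph{monokinetic}: the velocity of a player is a function of its position. The argument is by compactness and is not uniform in $T$. Algebraic rates of convergence were later obtained by Cannarsa and Mendico \cite{CM2}. For fixed $\eps$, Cardaliaguet and Mendico \cite{CaM} studied the long time average of $u$ and introduced an ergodic problem. To our knowledge, the following two questions have not been answered for any $\eps>0$.

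\begin{enumerate}
\item \textbf{Exact reduction.} Does a monokinetic population stay monokinetic? If so, the equilibrium solves a closed system on $\R^d$ instead of $\R^{2d}$.
\item \textbf{Relaxation.} Does a general population become monokinetic as time goes on, with $\eps$ fixed?
\end{enumerate}

When players control their velocity, monokineticity is a local fact. Two optimal paths that cross can exchange their tails, and rounding the resulting corners lowers the cost. This is Mather's crossing lemma \cite{Ma}; see \cite{SS} for monokineticity in a MFG with velocity interactions. With a cost on the acceleration, two paths that cross with different velocities are in different states, the exchange is expensive, and optimal paths do cross. Our answers are as follows.

\begin{enumerate}
\item \textbf{The sharp threshold.} Let $L=\frac12|v|^2+G(\mu)\cdot v+F(x,\mu)$, with $D_x^2F\le K$ and $D_x^2g\le\sqrt K$, and assume
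\[
4\eps K\le1 .
\]
Then monokinetic data with $Db_0\ge-1/\sqrt{2\eps}$ stay monokinetic on $(0,T)$. Data with bounded velocities approach a Lipschitz graph at the exponential rate $1/\sqrt{2\eps}$ (Theorem \ref{thm:1}). We need no monotonicity, no smallness of $T$, no regularity of $u$ and no lower bound on $D_x^2F$. The constants depend neither on the dimension nor, outside a terminal layer, on $T$.

For every $K$ with $4\eps K>1$ we construct quadratic costs with equilibria that stay uniformly far from monokinetic over arbitrarily long horizons (Theorem \ref{thm:2}). For $4\eps K<1$ and periodic $F$, the phase-space distribution of every solution of the ergodic problem of \cite{CaM} lies on a Lipschitz graph (Corollary \ref{cor:Mather}).

\item \textbf{General Lagrangians.} Let $L$ be uniformly convex in $v$ with bounded second derivatives, and consider equilibria with bounded speeds. For small $\eps$ and at interior times, $\mu_t$ lies within $Ce^{-c/\sqrt\eps}$ of a graph whose Lipschitz constant does not depend on $\eps$ (Theorem \ref{thm:3}).
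\end{enumerate}

The value $4\eps K=1$ is where the roots of $\eps\lambda^4-\lambda^2+K$ become complex. It is familiar from the scalar extended Fisher--Kolmogorov equation \cite{DvS,vdB}, where factorizing the operator gives a maximum principle. That tool is not available for vector-valued curves. Cut-and-paste arguments in $H^2$ were used by Peletier \cite{Pe} to exclude intersections of scalar minimizers in the phase plane. Exact reduction at a positive value of a singular parameter is also the subject of invariant manifold theory (e.g. \cite{MS}), which relies on two-sided bounds on the nonlinearity. Our condition on $b_0$ is in the spirit of the critical thresholds of \cite{ELT}.

The proof starts from Mather's idea of exchanging tails, but performs the exchange at \emph{every} time, whether or not the two paths meet. This yields a third-order differential inequality for their difference, which does not forbid a crossing by itself. The main step is a monotonicity formula that integrates this inequality over the whole of $[0,T]$, with a weight adapted to the time of the supposed crossing.

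\medskip
Section \ref{sec:prel} contains notation and two preliminary facts, and Section \ref{sec:main} the assumptions and statements. The three theorems are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\section{Notations and preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item $x\cdot y$ is the Euclidean scalar product and $\overline B_R$ is the closed ball of radius $R$. Dots and primes both denote time derivatives.
\item $D^2f\le K$ means that $f-\frac K2|x|^2$ is concave.
\item $\PP_2$ is the space of probability measures on $\R^{2d}$ with finite second moment, with the quadratic Wasserstein distance. The symbol $\sharp$ denotes push-forward, and $m_t$ is the $x$-marginal of $\mu_t$.
\item A measure is \emph{monokinetic} if it has the form $(\Id,b)\sharp m$ with $b$ Borel.
\item $C$ and $c$ are positive constants that may change from line to line.
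\end{itemize}

\subsection{Equilibria and optimal trajectories}
Throughout the paper we assume the following.
\begin{itemize}
\item[\textbf{(H)}] $L$, $D_xL$ and $D_vL$ are continuous on $\R^{2d}\times\PP_2$, and $g(\cdot,\mu)\in C^1(\R^d)$ for each $\mu$.
\end{itemize}
Let $e_t(\gamma)=(\gamma(t),\dot\gamma(t))$. Given $\mu\in C([0,T];\PP_2)$, a curve $\gamma\in H^2(0,T;\R^d)$ is \emph{optimal} if it minimizes \eqref{eq:J} among the curves with the same $e_0(\gamma)$. An \emph{equilibrium} is a probability measure $\eta$ on $C^1([0,T];\R^d)$ such that $t\mapsto\mu_t:=e_t\sharp\eta$ belongs to $C([0,T];\PP_2)$ and $\eta$-a.e.\ curve is optimal for this flow.

This is the Lagrangian form of \eqref{eq:MFG}. It allows singular $\mu_0$ and includes the solutions considered in \cite{Me}, which transport $\mu_0$ along optimal curves. For existence we refer to \cite{CM1,AMMT}. Our results concern all equilibria.

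By the du Bois-Reymond lemma an optimal curve is of class $C^3$, and $P_\gamma:=D_vL(\gamma,\dot\gamma,\mu_t)-\eps\dddot\gamma$ satisfies
\begin{equation}\label{eq:EL}
\dot P_\gamma=D_xL(\gamma,\dot\gamma,\mu_t),\qquad\ddot\gamma(T)=0,\qquad P_\gamma(T)=-D_xg(\gamma(T),\mu_T).
\end{equation}

We pass from pairs of trajectories to graphs by the next lemma.

\begin{lemma}\label{lem:graph}
Let $\lambda>0$, $\delta\ge0$, and let $A\subset\R^{2d}$ satisfy $|v-v'|\le\lambda|x-x'|+\delta$ for all $(x,v),(x',v')\in A$. Then there is $b:\R^d\to\R^d$ with $\Lip(b)\le2\lambda$ and $|v-b(x)|\le4\delta$ on $\overline A$.
\end{lemma}
\begin{proof}
For $\delta=0$ this is Kirszbraun's theorem. Otherwise, take a maximal subset of $A$ whose positions are at mutual distance at least $\delta/\lambda$. It is the graph of a $2\lambda$-Lipschitz map, which we extend to $\R^d$. For each $(x,v)\in A$ the subset contains some $(x',v')$ with $|x-x'|\le\delta/\lambda$. Hence $|v-b(x)|\le|v-v'|+|b(x')-b(x)|\le4\delta$.
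\end{proof}

\section{Setting and main results}\label{sec:main}

\subsection{The sharp threshold}
We make the following assumptions.
\begin{itemize}
\item[\textbf{(Q1)}] $L(x,v,\mu)=\frac12|v|^2+G(\mu)\cdot v+F(x,\mu)$.
\item[\textbf{(Q2)}] There is $K\ge0$ such that $D_x^2F(\cdot,\mu)\le K$ and $D_x^2g(\cdot,\mu)\le\sqrt K$ for all $\mu$.
\end{itemize}
Any costs that are uniformly semiconcave in $x$ satisfy (Q2) for some $K$. For $0<t<T$ and $4\eps K\le 1$, set
\[
\tau=\sqrt{2\eps},\quad\ell(t)=\min\Big\{1,\frac t\tau,\frac{T-t}\tau\Big\},\quad
\Lambda(t)=\ell(t)^{-\frac32}\min\Big\{1+\frac t\tau,\frac1{1-4\eps K}\Big\}^{\frac12},
\]
with $1/0=+\infty$.

\begin{theorem}[\textbf{Main result 1}]\label{thm:1}
Assume \textup{(H), (Q1), (Q2)} and $4\eps K\le1$. There is an absolute constant $C$ such that every equilibrium has the following properties.
\begin{itemize}
\item[(i)] Suppose that $\mu_0=(\Id,b_0)\sharp m_0$ and that, for some $\beta\in[0,1]$,
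\begin{equation}\label{eq:b0}
\big(b_0(x)-b_0(y)\big)\cdot(x-y)\ge-\frac{1-\beta}{\sqrt{2\eps}}\,|x-y|^2\qquad\forall x,y .
\end{equation}
Then two distinct optimal curves starting on the graph of $b_0$ have different positions at every $t\in(0,T)$. In particular,
\[
\mu_t=(\Id,b_t)\sharp m_t\qquad\forall t\in(0,T)
\]
for some Borel maps $b_t$. If $\beta>0$, one can take $\Lip(b_t)\le C\Lambda(t)/(\tau\sqrt\beta)$.
\item[(ii)] Suppose that $|v|\le V_0$ on $\spt\mu_0$. Then for each $t\in(0,T)$ there is a map $b_t$ with $\Lip(b_t)\le C\Lambda(t)/\tau$ and
\[
|v-b_t(x)|\le CV_0\,\Lambda(t)\,e^{-t/\sqrt{2\eps}}\qquad\forall(x,v)\in\spt\mu_t .
\]
\end{itemize}
\end{theorem}

\begin{remark}
In case (i), the quantities $\dot\gamma$, $\ddot\gamma$, $P_\gamma$ are functions $b$, $a$, $p$ of $(t,\gamma(t))$. Write $D_t$ for the derivative along trajectories. By \eqref{eq:EL}, the equilibrium solves a closed system on $(0,T)\times\R^d$:
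\[
\begin{cases}
\partial_tm+\ddiv(mb)=0,\qquad\mu_t=(\Id,b_t)\sharp m_t,\\
D_tb=a,\qquad\eps D_ta=b+G(\mu_t)-p,\qquad D_tp=D_xF(x,\mu_t).
\end{cases}
\]
For $\eps=0$ and $p=-D_xu$, this is the characteristic form of the MFG of control system.
\end{remark}

\begin{theorem}[\textbf{Main result 2}]\label{thm:2}
Let $d\ge1$ and $4\eps K>1$. There exist data satisfying \textup{(H), (Q1), (Q2)}, a compactly supported $\nu\in\PP_2$ and $c>0$ with the following property. For every $T>0$ there is an equilibrium such that $\mu_0$ is a translate of $\nu$ in $x$ and
\[
\int_{\R^{2d}}|v-b(x)|\,\mu_t(dx,dv)\ge c\qquad\text{for all }t\in[0,T]\text{ and all Borel maps }b .
\]
Moreover $G=0$, the costs $F$ and $g$ are quadratic in $x$ and depend on $\mu$ only through the mean position, and $g$ is concave in $x$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:2} shows that the threshold is sharp for Theorem \ref{thm:1}(ii). For (i) a simpler example suffices. Take $\eps=\frac12$, $F=\frac K2|x|^2$ with $K\geq\frac12$, $G=0$, $g=0$ and $b_0(x)=-\lambda x$. The optimal curves have the form $f_T(t)x$. Let $f$ be the decaying solution of $f''''-2f''+2Kf=0$ with $f(0)=1$, $f'(0)=-\lambda$. Testing the equation for $f_T-f$ with $f_T-f$ gives $\|f_T-f\|_{H^2(0,T)}\to0$ as $T\to\infty$.

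If $4\eps K>1$, then $f$ is a damped oscillation and has simple zeros, whatever $\lambda$ is. For large $T$, all players therefore reach the origin simultaneously with different velocities. If $4\eps K=1$, then $f=e^{-t}(1-(\lambda-1)t)$, and the same happens for every $\lambda>1$. So the constant $1/\sqrt{2\eps}$ in \eqref{eq:b0} cannot be increased either.
\end{remark}

We turn to the ergodic problem, with $x\in\T^d$. Following \cite{CaM}, a probability measure $\sigma(dx,dv,da)$ on $\T^d\times\R^{2d}$ with finite second moments is \emph{closed} if $\int(v\cdot D_x\varphi+a\cdot D_v\varphi)\,d\sigma=0$ for all $\varphi\in C_c^\infty(\T^d\times\R^d)$. A closed measure $\bar\sigma$ with $(x,v)$-marginal $\bar\mu$ \emph{solves the ergodic MFG} if it minimizes $\int(\frac\eps2|a|^2+L(x,v,\bar\mu))\,d\sigma$ among closed measures.

\begin{corollary}\label{cor:Mather}
Let $L$ be as in \textup{(Q1)}, with $F(\cdot,\mu)\in C^1(\T^d)$, $D_x^2F\le K$ and $4\eps K<1$. If $\bar\sigma$ solves the ergodic MFG, then, with $C$ an absolute constant,
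\[
|v-v'|\le\frac C{\sqrt{\eps(1-4\eps K)}}\dist(x,x')\qquad\forall(x,v),(x',v')\in\spt\bar\mu .
\]
\end{corollary}

\subsection{General Lagrangians}
We now replace (Q1) and (Q2) by the following assumption.
\begin{itemize}
\item[\textbf{(L)}] $L$ is $C^2$ in $(x,v)$. For each $R$ there is $M_R\ge1$ such that $D_v^2L\ge M_R^{-1}\Id$ and $\|D^2_{(x,v)}L\|\le M_R$ whenever $|v|\le R$ and $\spt\mu\subset\R^d\times\overline B_R$.
\end{itemize}
This covers the Cucker--Smale cost $\frac12|v|^2+\int\omega(x-y)|v-w|^2\mu(dy,dw)$ with $0\le\omega\in C_b^2$.

\begin{theorem}[\textbf{Main result 3}]\label{thm:3}
Assume \textup{(H)} and \textup{(L)}, and let $V>0$. There is $C$, depending only on $V$ and $M_{7V}$, with the following property. Let $C\sqrt\eps\le\theta\le1$, and let $\eta$ be an equilibrium with $\|\dot\gamma\|_\infty\le V$ for $\eta$-a.e.\ $\gamma$. Then for each $t\in[\theta,T-\theta]$ there is a map $b_t$ with $\Lip(b_t)\le C/\theta$ and
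\[
|v-b_t(x)|\le C\exp\Big(-\frac{\min\{t,T-t\}-\theta}{C\sqrt\eps}\Big)\qquad\forall(x,v)\in\spt\mu_t .
\]
\end{theorem}

\begin{remark}
Under the growth conditions used in \cite{Me}, the bound on the speeds holds with $V$ independent of $\eps$, though possibly dependent on $T$. Suppose that the initial velocities, $g$, $D_xg$, $L(x,0,\mu)$ and $D_vL(x,0,\mu)$ are bounded, that $D_v^2L\ge c\,\Id$, and that $|D_xL|\le C(1+|v|^2)$ and $|D_vL|\le C(1+|v|)$. Comparison with a straight line bounds $\int_0^T|\dot\gamma|^2$, and then \eqref{eq:EL} bounds $P_\gamma$. Since $\ddot\gamma(T)=0$, at a maximum point of $|\dot\gamma|^2$ in $(0,T]$ we have
$0\ge\eps\dddot\gamma\cdot\dot\gamma=(D_vL-P_\gamma)\cdot\dot\gamma\ge c|\dot\gamma|^2-C|\dot\gamma|$.
\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:p1}

We proceed in three steps. We first derive a differential inequality for the difference of two optimal curves. We then integrate it by means of a monotonicity formula, and finally draw the conclusions. In this section $C$ and $c$ are absolute constants.

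\subsection{Exchanging two trajectories}
Let $\gamma_1,\gamma_2$ be optimal, and set $z=\gamma_1-\gamma_2$ and $P=P_{\gamma_1}-P_{\gamma_2}$. An \emph{exchange at time} $t\in(0,T)$ is a pair $h_-\in H^2(0,t;\R^d)$, $h_+\in H^2(t,T;\R^d)$ such that
\[
h_-(0)=h_-'(0)=0,\qquad h_+(t)-h_-(t)=z(t),\qquad h_+'(t)-h_-'(t)=z'(t).
\]
We write $h$ for the function equal to $h_-$ on $[0,t)$ and to $h_+$ on $[t,T]$. The next lemma does not use (Q1) or (Q2).

\begin{lemma}\label{lem:exchange}
Let $R\ge\max_i\|\gamma_i'\|_\infty+\|h'\|_\infty$. Suppose that $L(x,v,\mu_s)-\frac{k_0}2|x|^2-\frac{k_1}2|v|^2$ is concave on $\R^d\times\overline B_R$ for each $s$, and that either $D^2_xg\le k_2$ or $h(T)=0$. Then
\begin{multline}\label{eq:exchange}
0\le\big[P\cdot(h_++h_-)+\eps z''\cdot(h_+'+h_-')\big](t)\\
+\int_0^T\big(\eps|h''|^2+k_1|h'|^2+k_0|h|^2\big)ds+k_2|h(T)|^2 .
\end{multline}
\end{lemma}
\begin{proof}
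Define
\[
\tilde\gamma_1=\begin{cases}\gamma_1+h_-&\text{on }[0,t],\\ \gamma_2+h_+&\text{on }[t,T],\end{cases}\qquad
\tilde\gamma_2=\begin{cases}\gamma_2-h_-&\text{on }[0,t],\\ \gamma_1-h_+&\text{on }[t,T].\end{cases}
\]
These curves belong to $H^2$, and $e_0(\tilde\gamma_i)=e_0(\gamma_i)$. Therefore $J(\gamma_1)+J(\gamma_2)\le J(\tilde\gamma_1)+J(\tilde\gamma_2)$.

Expand the cost of each of the four arcs around the corresponding arc of $\gamma_1$ or $\gamma_2$. By \eqref{eq:EL}, the first variation at $\gamma_i$ in the direction $h$ equals $(P_{\gamma_i}\cdot h_-+\eps\gamma_i''\cdot h_-')(t)$ on $[0,t]$. On $[t,T]$, including the terminal cost, it equals $-(P_{\gamma_i}\cdot h_++\eps\gamma_i''\cdot h_+')(t)$. The four first-order terms add up to the bracket in \eqref{eq:exchange}. By concavity, the remainders add up to at most the other terms.
\end{proof}

Measuring time in units of $\tau$ and multiplying $J$ by $\tau$ turns $(\eps,K)$ into $(\frac12,2\eps K)$ and preserves (Q1) and (Q2). So from now on
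\[
\eps=\tfrac12,\qquad\tau=1,\qquad k:=4\eps K=2K\in[0,1].
\]
We introduce
\[
\phi(t)=\tfrac14(e^{2t}-1-2t),\qquad\Phi(t)=\int_0^t\phi,\qquad Z=e^tz,\qquad\pi=e^{-2t}Z''.
\]
Note that $\phi'=2\phi+t$ and $\phi''=e^{2t}=2\phi'+1$.

\begin{lemma}\label{lem:diff}
On $(0,T)$ we have
\begin{equation}\label{eq:diff}
\pi\cdot Z'-\pi'\cdot Z\ \ge\ \phi'|\pi|^2-2\phi\,\pi\cdot\pi'+2\Phi|\pi'|^2+S,
\end{equation}
where $S=c(1-k)(|z|^2+|z'|^2)\mathbf 1_{[1,T-1]}$.
\end{lemma}
\begin{proof}
Here $2P=2z'-z'''$ and $2\sqrt K\le\frac32$. Doubling \eqref{eq:exchange} gives
\begin{multline*}
(1-k)\int_0^T|h|^2\le\big[(2z'-z''')\cdot(h_++h_-)+z''\cdot(h_+'+h_-')\big](t)\\
+\int_0^T\big(|h''|^2+2|h'|^2+|h|^2\big)+\tfrac32|h(T)|^2 .
\end{multline*}
Let $\mathcal Dh=h''+2h'+h$ and $Q(h)=2|h|^2+2h\cdot h'+2|h'|^2$. Then
\[
|h''|^2+2|h'|^2+|h|^2=|\mathcal Dh|^2-Q(h)',\qquad Q(h)\ge\tfrac32|h|^2 .
\]
Given $h_-$, let $h_+$ be the solution of $\mathcal Dh_+=0$ with the required data at $t$. The second line of the inequality above is then at most $\int_0^t|\mathcal Dh_-|^2+[Q(h_+)-Q(h_-)](t)$. Moreover, at time $t$,
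\[
Q(h_+)-Q(h_-)=(2z+z')\cdot(h_++h_-)+(z+2z')\cdot(h_+'+h_-').
\]
Put $H(s)=e^sh_-(s)$. Since $\pi=e^{-t}\mathcal Dz$ and $\mathcal Dh_-=e^{-s}H''$, we obtain
\[
(1-k)\int_0^T|h|^2\le\big[\pi\cdot(Z'+2H')-\pi'\cdot(Z+2H)\big](t)+\int_0^te^{-2s}|H''|^2ds .
\]
With $\zeta(s)=\pi(t)-(t-s)\pi'(t)$ we have $[\pi\cdot H'-\pi'\cdot H](t)=\int_0^t\zeta\cdot H''$. Choose $H''=-e^{2s}\zeta$. The right-hand side becomes
\[
\pi\cdot Z'-\pi'\cdot Z-\int_0^te^{2s}|\zeta|^2ds,
\]
and the last integral equals $\phi'|\pi|^2-2\phi\,\pi\cdot\pi'+2\Phi|\pi'|^2$.

Finally, let $1\le t\le T-1$. Each component of $h_\pm$ solves $h''''-2h''+h=0$, and all norms on this four-dimensional space are equivalent. Hence
\[
\int_{t-1}^{t+1}|h|^2\ge c\sum_\pm\big(|h_\pm(t)|^2+|h_\pm'(t)|^2\big)\ge c\big(|z(t)|^2+|z'(t)|^2\big).\qedhere
\]
\end{proof}

\subsection{The monotonicity formula}
For $t>0$ set
\[
r=\frac\phi{\phi'},\qquad\rho=\frac{\phi\phi''}{\phi'^2}=1-r',\qquad\Theta=\frac{\phi'^3}{\phi''}=\frac{\phi\phi'}\rho,\qquad\kappa=\frac{r\Theta'}\Theta=3\rho-2r .
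\]

\begin{lemma}\label{lem:phi}
We have $0<\rho\le1$, $\max\{\frac32,2\rho\}\le\kappa\le2$ and $3\Phi\phi'\ge2\phi^2$. The function $\phi'/\phi$ is nonincreasing, and $2\le\phi'/\phi\le2+2/t$.
\end{lemma}
\begin{proof}
With $s=2t$, direct computation gives
\begin{align*}
4\phi'^2(1-\rho)&=(s-1)e^s+1,\\
4\phi'^2(2-\kappa)&=(2s-3)e^s+s+3,\\
4\phi'^2(2\kappa-3)&=e^{2s}+4(1-s)e^s-2s-5 .
\end{align*}
The coefficients of $s^n/n!$ vanish for $n=0,1$. For $n\ge2$ they are $n-1$, $2n-3$ and $2^n+4-4n$, all nonnegative. Since $\phi''\ge2\phi'$, we have $\rho\ge2r$ and thus $\kappa\ge2\rho$.

As $\phi''$ increases, $\phi'^2=\int_0^t2\phi'\phi''\le2\phi\phi''$. Consequently $\phi\phi'=\int_0^t(\phi'^2+\phi\phi'')\le3\Phi\phi''$, and so $(3\Phi\phi'-2\phi^2)'=3\Phi\phi''-\phi\phi'\ge0$. The last assertions follow from $r'\ge0$, $\phi'=2\phi+t$ and $\phi\ge t^2/2$.
\end{proof}

Define
\[
U=\phi'\pi-Z',\qquad Y=2rZ'-Z .
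\]
From $Z''=\phi''\pi$ we get $rZ''=\rho(U+Z')$, and then
\begin{equation}\label{eq:ids}
U'=\phi'\pi',\quad Y'=Z'+2\rho U,\quad(Z-rZ')'=-\rho U,\quad\Big(\frac{Z'}{\phi'}\Big)'=\frac{\phi''}{\phi'^2}U .
\end{equation}
Multiply \eqref{eq:diff} by $\phi'$ and substitute $\phi'\pi=U+Z'$ and $\phi'\pi'=U'$. Since $2\Phi/\phi'\ge\frac43r^2$, we find
\begin{equation}\label{eq:diff2}
Y\cdot U'-Z'\cdot U\ \ge\ |U|^2-2r\,U\cdot U'+\tfrac43r^2|U'|^2+\phi'S .
\end{equation}

The following estimate is the core of the paper.

\begin{proposition}\label{prop:main}
Let $t_0\in(0,T)$, $\phi_0=\phi(t_0)$, $\psi=\phi+\phi_0$ and $\ell=\min\{1,t_0,T-t_0\}$. Then
\begin{equation}\label{eq:main}
Z(0)\cdot Z'(0)+\int_0^T\frac{\phi_0^2}{\psi^2}\Big(\frac{|U|^2}{50}+\phi'S\Big)dt\le\frac C\ell|Z(t_0)|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $Z_*=Z(t_0)$ and set
\[
E=Z+(\phi_0-\phi)\frac{Z'}{\phi'}-Z_*,\qquad N=\frac\Theta{\psi^3(\phi-\phi_0)},
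\]
\[
\M=\frac{Y\cdot U+\frac14r|U|^2}{\psi^2}-N|E|^2 .
\]
By \eqref{eq:ids}, $E'=(\phi_0-\phi)\phi''U/\phi'^2$. Since $E(t_0)=0$, this gives $N|E|^2=O(|t-t_0|^3)$ near $t_0$. Near $t=0$ we have $N=O(t^3)$, $E=O(1/t)$ and $r=O(t)$. So $\M$ extends continuously to $[0,T]$, it is $C^1$ away from $0$ and $t_0$, and
\begin{equation}\label{eq:M0}
\M(0)=\phi_0^{-2}Z(0)\cdot Z'(0).
\end{equation}

\emph{Step 1: the derivative of $\M$.} From \eqref{eq:ids},
\begin{align*}
(\psi^{-2}Y\cdot U)'&=\psi^{-2}\big(Y\cdot U'-Z'\cdot U+2\rho|U|^2\big)+2\phi'\psi^{-3}(E+Z_*)\cdot U,\\
(\tfrac14r\psi^{-2}|U|^2)'&=\psi^{-2}\Big(\tfrac12r\,U\cdot U'+\Big(\frac{1-\rho}4-\frac\phi{2\psi}\Big)|U|^2\Big),\\
-(N|E|^2)'&=2\phi'\psi^{-3}E\cdot U-N'|E|^2 .
\end{align*}
Let $y=\phi/\phi_0$ and $q=(4-\kappa)y^2-2y+\kappa$. By Lemma \ref{lem:phi}, $q>0$. Logarithmic differentiation of $N$ gives
\[
-N'=N\,\frac{\phi'}{\phi}\Big(\frac{3y}{y+1}+\frac y{y-1}-\kappa\Big)=\frac{\phi'^2}{\rho\,\psi^4}\,\frac q{(y-1)^2}.
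\]
Completing the square in $E$, and then in $U'$, we get
\begin{gather*}
4\phi'\psi^{-3}E\cdot U-N'|E|^2\ge-\frac{4\rho(y-1)^2}q\,\psi^{-2}|U|^2,\\
|U|^2-\tfrac32r\,U\cdot U'+\tfrac43r^2|U'|^2\ge\tfrac{37}{64}|U|^2 .
\end{gather*}
Adding the three identities and using \eqref{eq:diff2}, we obtain
\begin{equation}\label{eq:Mprime}
\M'\ge\psi^{-2}\big(\mathfrak c\,|U|^2+\phi'S\big)+2\phi'\psi^{-3}Z_*\cdot U,
\end{equation}
where
\[
\mathfrak c=\frac{37}{64}+2\rho+\frac{1-\rho}4-\frac y{2(1+y)}-\frac{4\rho(y-1)^2}q .
\]

We claim that $\mathfrak c\ge\frac1{25}$. If $y\ge\frac14$, then
\[
q-2(y-1)^2=(2-\kappa)(y^2-1)+2y\ge2y-\tfrac12\ge0,
\]
so $\mathfrak c\ge\frac{37}{64}-\frac12>\frac1{25}$. If $y\le\frac14$, we use instead
\[
q-\kappa(y-1)^2=(4-2\kappa)y^2+(2\kappa-2)y\ge0 .
\]
It shows that $4\rho(y-1)^2/q\le4\rho/\kappa\le\min\{2,\frac83\rho\}$. The function $\frac74\rho-\min\{2,\frac83\rho\}$ has its minimum $-\frac{11}{16}$ at $\rho=\frac34$. Therefore
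\[
\mathfrak c\ge\frac{37}{64}+\frac14-\frac1{10}-\frac{11}{16}=\frac{13}{320}>\frac1{25}.
\]

\emph{Step 2: the terminal value.} In this step all functions are evaluated at $T$. The condition $z''(T)=0$ in \eqref{eq:EL} reads $Z''=2Z'-Z$. Hence
\begin{equation}\label{eq:UT}
U=-\frac{\phi'}{\phi''}W,\qquad\text{where }W=Z+\frac{Z'}{\phi'} .
\end{equation}
Put $\hat E=E+Z_*$ and $\alpha=\psi/(1+\phi-\phi_0)$. Then $W-\hat E=(1+\phi-\phi_0)Z'/\phi'$, and so
\[
-Y=\hat E-\psi Z'/\phi'=(1+\alpha)\hat E-\alpha W .
\]
Since $\phi/\phi''\le\phi/(1+\phi)\le\alpha$, it follows that
\[
Y\cdot U+\tfrac14r|U|^2\le\frac{\phi'}{\phi''}\Big((1+\alpha)\hat E\cdot W-\tfrac34\alpha|W|^2\Big)\le\frac{\phi'}{\phi''}\,\frac{(1+\alpha)^2}{3\alpha}|\hat E|^2 .
\]
We have $\frac{\phi-\phi_0}{1+\phi-\phi_0}\le\frac\phi{1+\phi}$ and $(1+2\phi)^2\le(1+\phi)(1+4\phi)\le(1+\phi)\phi''$. Thus
\[
\frac{(1+\alpha)^2}\alpha=\frac{(1+2\phi)^2}{\psi(1+\phi-\phi_0)}\le\frac{\phi\phi''}{\psi(\phi-\phi_0)} .
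\]
Using $\Theta\ge\phi\phi'$ and $\frac13|E+Z_*|^2-|E|^2\le\frac12|Z_*|^2$, we get
\[
\M(T)\le\frac{\phi\phi'}{\psi^3(\phi-\phi_0)}\Big(\tfrac13|\hat E|^2-|E|^2\Big)\le\frac{\phi'}{2\phi_0^2(\phi-\phi_0)}|Z_*|^2 .
\]
Let $a=\phi'(T)/\phi(T)$, so that $a\le4/\ell$. As $\log\phi$ is concave, $\phi_0/\phi\le e^{-a(T-t_0)}\le(1+a(T-t_0))^{-1}$. Hence $\phi'/(\phi-\phi_0)\le a+(T-t_0)^{-1}$, and
\begin{equation}\label{eq:MT}
\phi_0^2\,\M(T)\le\frac3\ell|Z_*|^2 .
\end{equation}

\emph{Step 3: conclusion.} By Young's inequality,
\[
2\phi'\psi^{-3}|Z_*||U|\le\tfrac1{50}\psi^{-2}|U|^2+50\,\phi'^2\psi^{-4}|Z_*|^2 .
\]
Let $a_0=\phi'(t_0)/\phi_0\le4/\ell$. Then $\phi'\le a_0\phi_0$ on $[0,t_0]$ and $\phi'\le a_0\phi$ on $[t_0,T]$. So $\phi'\le a_0\psi$, and
\[
\int_0^T\phi'^2\psi^{-4}\le a_0\int_0^T\phi'\psi^{-3}\le\frac{a_0}{2\phi_0^2}.
\]
Integrating \eqref{eq:Mprime} and using \eqref{eq:M0} and \eqref{eq:MT} proves \eqref{eq:main}.
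\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:pair}
Let $t_0\in(0,T)$.
\begin{itemize}
\item[(a)] If $z(0)\cdot(z(0)+z'(0))\ge0$ and $z(t_0)=0$, then $z\equiv0$.
\item[(b)] If $z(0)\cdot(z(0)+z'(0))\ge\beta|z(0)|^2-D^2$ with $\beta\in(0,1]$ and $D\ge0$, then
\[
|z'(t_0)|\le C\beta^{-1/2}\Lambda(t_0)\big(|z(t_0)|+e^{-t_0}D\big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Note that $Z(0)\cdot Z'(0)=z(0)\cdot(z(0)+z'(0))$.

(a) By \eqref{eq:main}, $U\equiv0$. By \eqref{eq:ids}, $Z'/\phi'$ is a constant vector $B$, so $Z=(\phi-\phi_0)B$. Now \eqref{eq:UT} gives $(\phi(T)-\phi_0+1)B=0$, whence $B=0$.

(b) Let $X=\ell^{-1/2}(|Z(t_0)|+D)$. Since $\psi\le2\phi_0$ on $[0,t_0]$, estimate \eqref{eq:main} yields
\begin{equation}\label{eq:X}
\beta|Z(0)|^2+\int_0^{t_0}\big(|U|^2+\phi'S\big)\le CX^2 .
\end{equation}
The third identity in \eqref{eq:ids} gives $r(t_0)|Z'(t_0)|\le|Z(t_0)|+|Z(0)|+\int_0^{t_0}|U|$. As $1/r(t_0)\le4/\ell$,
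\[
|Z'(t_0)|\le C\ell^{-1}\beta^{-1/2}(1+t_0)^{1/2}X .
\]

Suppose now that $k<1$ and $t_0\ge3$. On $[t_0-2,t_0-1]$ we have $\phi'S\ge c(1-k)|Z'|^2$. By \eqref{eq:X}, this interval contains a point $t_1$ with $|Z'(t_1)|\le C(1-k)^{-1/2}X$. On $[t_1,t_0]$ both $\phi'$ and $\phi''$ are comparable to $e^{2t_0}$. The last identity in \eqref{eq:ids} therefore gives
\[
|Z'(t_0)|\le C\Big(|Z'(t_1)|+\int_{t_1}^{t_0}|U|\Big)\le C(1-k)^{-1/2}X .
\]
Since $z'=e^{-t}(Z'-Z)$, the two bounds together prove (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) Choose a $\sigma$-compact set $\Gamma_*$ of full $\eta$-measure, made of optimal curves that start on the graph of $b_0$. For any two optimal curves starting on this graph, \eqref{eq:b0} reads $z(0)\cdot(z(0)+z'(0))\ge\beta|z(0)|^2$. By Corollary \ref{cor:pair}(a), they either coincide or never meet in $(0,T)$. Hence $e_t(\Gamma_*)$ is a $\sigma$-compact graph, and so it is the graph of a Borel map. If $\beta>0$, apply Corollary \ref{cor:pair}(b) with $D=0$, and then Lemma \ref{lem:graph}.

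(ii) Choose a set $\Gamma_*$ of full measure made of optimal curves with $|\dot\gamma(0)|\le V_0$. Since $z\cdot(z+z')\ge\frac12|z|^2-\frac12|z'|^2$, Corollary \ref{cor:pair}(b) applies with $\beta=\frac12$ and $D=|z'(0)|\le2V_0$. We conclude by applying Lemma \ref{lem:graph} to $e_t(\Gamma_*)$, whose closure contains $\spt\mu_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Mather}]
Again we may take $\eps=\frac12$. Let $\bar\lambda$ be the minimal value over closed measures, and let $\bar a(x,v)$ be the conditional mean of $a$ under $\bar\sigma$. Then $\bar\mu$ is a stationary solution of the continuity equation with the field $(v,\bar a)\in L^2(\bar\mu)$. The superposition principle \cite[Theorem 8.2.1]{AGS} represents such a solution by a measure on integral curves of the field. Concatenating unit time intervals, we get a probability measure $\eta$ on $H^2_{loc}([0,\infty);\T^d)$ with $e_t\sharp\eta=\bar\mu$ for all $t$ and $\ddot\gamma=\bar a(\gamma,\dot\gamma)$. By Jensen's inequality, its mean action on $[0,n]$ is at most $n\bar\lambda$.

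We claim that $\eta\otimes\eta$-a.e.\ pair $(\gamma_1,\gamma_2)$ has the following property for each integer $n$. It minimizes the total action on $[0,n]$ among pairs with the same initial states and, up to order, the same final states. It suffices to consider countably many competitors, each measurable in $(\gamma_1,\gamma_2)$: cubic interpolants of lifts of the end states, plus elements of a countable dense subset of $H_0^2(0,n;\R^d)$. Suppose that one of them is strictly better on a set of positive measure, and substitute it on that set. Average the laws of $(\gamma_i,\dot\gamma_i,\ddot\gamma_i)(t)$ over $i=1,2$ and $t\in[0,n]$. The resulting measure is closed, because the averaged initial and final laws are still $\bar\mu$. Its cost is less than $\bar\lambda$, a contradiction.

Take such a pair and any lifts to $\R^d$. The differential equation in \eqref{eq:EL} holds. Inequality \eqref{eq:exchange} holds with $T=\infty$ and no terminal term, first for compactly supported $h_+$ and then, by density, for all $h_+\in H^2(t,\infty)$. Hence \eqref{eq:diff} and \eqref{eq:Mprime} hold on $(0,\infty)$.

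By stationarity, $\int_0^\infty e^{-t}(|z|^2+|z'|^2+|z''|^2)\,dt<\infty$ almost surely. For $t\ge t_0+1$ we have $\M(t)\le Ce^{-2t}(|z|^2+|z'|^2+|z''|^2)(t)$, so $\liminf_{t\to\infty}\M(t)\le0$. This replaces Step 2 in the proof of Proposition \ref{prop:main}, and Corollary \ref{cor:pair}(b) follows with $T=\infty$. Setting $\lambda=C(1-k)^{-1/2}$ and minimizing over the lifts, we get
\[
|z'(t)|\le\lambda\big(\dist(\gamma_1(t),\gamma_2(t))+e^{-t}|z'(0)|\big)\qquad\forall t\ge1 .
\]
Taking expectations,
\[
\iint\big(|v-v'|-\lambda\dist(x,x')\big)_+\,d\bar\mu\,d\bar\mu\le\lambda e^{-t}\iint|v-v'|\,d\bar\mu\,d\bar\mu .
\]
Let $t\to\infty$. The integrand on the left is continuous, so it vanishes on $\spt\bar\mu\times\spt\bar\mu$.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:p2}

By scaling we take $\eps=\frac12$, so that $2K>1$. The example is a flock travelling through a medium in which the strength of its cohesion varies periodically, except on a final stretch. We prescribe the optimal feedback and recover the cost from it.

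Given a smooth scalar function $f$, set
\[
f_1=\tfrac12(f^2-f')-1,\qquad f_0=ff_1-f_1',\qquad k[f]=f_1^2-f_0' .
\]
Expanding the square shows that every curve $\xi$ of class $H^2$ satisfies
\begin{multline}\label{eq:calib}
|\xi''|^2+2|\xi'|^2+k[f]\,|\xi|^2\\
=|\xi''+f\xi'+f_1\xi|^2-\big(f_0|\xi|^2+2f_1\,\xi\cdot\xi'+f|\xi'|^2\big)' .
\end{multline}

\begin{lemma}\label{lem:f}
There is a smooth $f:(-\infty,0]\to\R$ such that:
\begin{itemize}
\item[(a)] $k[f]\le2K$, and $k[f]=1$ near $0$;
\item[(b)] $f(0)=f_1(0)=0$ and $f_0(0)=-\frac32$;
\item[(c)] the matrices mapping $(\xi,\xi')(s)$ to $(\xi,\xi')(s')$ along the scalar equation
\begin{equation}\label{eq:ode}
\xi''+f\xi'+f_1\xi=0
\end{equation}
are bounded uniformly in $s,s'\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $k[f]=-\frac12f'''+\frac32ff''+p(f,f')$, where $p$ is a polynomial with $p(0,0)=1$. If $f=-W'/W$ with $W>0$, then $f_1=W''/(2W)-1$ and
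\[
4W^2(k[f]-1)=2WW''''-2W'W'''+W''^2-8WW''+4W'^2 .
\]
For $W=a_2s^2+a_1s+a_0+a_3e^{\pm2s}$, the right-hand side equals $4(a_2^2+a_1^2-4a_2a_0)$. So $k[f]=1$ for both of the profiles
\begin{align*}
W_1(s)&=2s^2+2s+1+e^{-2s},&&s\ge0,\\
W_2(s)&=2s^2-6s+5+3e^{2s},&&s\le0 .
\end{align*}
At $s=0$, the values of $(W,W',W'',W''')$ are $(2,0,8,-8)$ and $(8,0,16,24)$, respectively. The functions $W_i'/W_i$ and all their derivatives tend to $0$ as $|s|\to\infty$. Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[-\frac12,\infty)$, and let $n$ be large.

\emph{The periodic part.} Let $\tilde f$ be the odd $2n$-periodic function equal to $-\chi(s-n)W_1'/W_1$ on $[0,n]$. It is $C^1$, and it is smooth except at the points of $2n\Z$, where $\tilde f''$ jumps from $-4$ to $4$. These jumps contribute negative Dirac masses to $k[\tilde f]$. Hence $k[\tilde f]\le1+o(1)$ in the sense of distributions, as $n\to\infty$.

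Let $\xi_1,\xi_2$ solve \eqref{eq:ode} for $\tilde f$, with data $(1,0)$ and $(0,1)$ at $s=0$. Then $\xi_1$ is even and $\xi_2$ is odd. So the transfer matrix from $-n$ to $n$ has determinant $1$ and trace
\[
2\,\frac{\xi_1\xi_2'+\xi_1'\xi_2}{\xi_1\xi_2'-\xi_1'\xi_2}(n).
\]
Substitution shows that $\xi_1=(1+s)e^{-s}$ and $\xi_2=s\cosh s$ on $[0,n-1]$. On $[n-1,n]$ the coefficients of \eqref{eq:ode} converge uniformly to those of $\xi''=\xi$. Thus $(\xi_1'/\xi_1)(n)\to-1$ and $(\xi_2'/\xi_2)(n)\to1$, and the trace tends to $0$. Fix $n$ so large that the trace lies in $(-1,1)$ and the bound $1+o(1)$ is less than $2K$.

Now convolve $\tilde f$ with an even nonnegative mollifier $\omega_\delta$. Since $\tilde f$ is $C^1$ and $\tilde f''$ is bounded, we have $\tilde f*\omega_\delta\to\tilde f$ in $C^1$, and $k[\tilde f*\omega_\delta]-k[\tilde f]*\omega_\delta\to0$ uniformly. For small $\delta$, the function $\hat f=\tilde f*\omega_\delta$ is smooth, odd and periodic, vanishes near $-n$, and satisfies $k[\hat f]\le2K$. Its monodromy matrix has determinant $1$ and trace in $(-2,2)$. This matrix is conjugate to a rotation, so all its integer powers are uniformly bounded.

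\emph{The final stretch.} Let $f=\hat f$ on $(-\infty,-n]$ and $f=-\chi(-s-n)W_2'/W_2$ on $[-n,0]$. Both pieces vanish near $-n$, so $f$ is smooth. Property (a) holds if $n$ was chosen large enough. Property (b) follows from the values of $W_2$ and its derivatives at $0$. Property (c) follows from the bound on the powers of the monodromy matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Extend $k=k[f]$ by $1$ to $s>0$. Let $\bar x=\int x\,d\mu$, fix a unit vector $\mathbf e$, and define
\[
G=0,\qquad F(x,\mu)=\tfrac14k(\bar x\cdot\mathbf e)|x-\bar x|^2,\qquad g(x,\mu)=-x\cdot\mathbf e-\tfrac38|x-\bar x|^2 .
\]
Assumptions (H), (Q1) and (Q2) hold.

Suppose that the mean position at time $t$ is $(t-T)\mathbf e$, and write $\gamma(t)=(t-T)\mathbf e+\xi(t-T)$. Up to terms that depend only on $e_0(\gamma)$ and $T$, identity \eqref{eq:calib} and Lemma \ref{lem:f}(b) give
\[
4J(\gamma)=\int_{-T}^0\big(|\xi''|^2+2|\xi'|^2+k|\xi|^2\big)-\tfrac32|\xi(0)|^2=\int_{-T}^0|\xi''+f\xi'+f_1\xi|^2 .
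\]
So $\gamma$ is optimal exactly when each component of $\xi$ solves \eqref{eq:ode}.

Let $(\xi,\xi')(-T)$ be uniformly distributed on the unit ball of $\R^{2d}$, and let $\eta$ be the law of the corresponding curve $\gamma$. By linearity, $\xi$ has mean zero at all times. The mean position is therefore $(t-T)\mathbf e$, and $\eta$ is an equilibrium. Its initial distribution is a translate in $x$ of a fixed measure $\nu$.

By Lemma \ref{lem:f}(c), each $\mu_t$ is uniform on an ellipsoid whose semi-axes lie in $[C^{-1},C]$, with $C$ independent of $t$ and $T$. Its density is thus bounded below by a fixed constant on a ball of fixed radius in $\R^{2d}$. Integrating $|v-b(x)|$ over this ball, first in $v$, gives the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:p3}

We return to the original time variable. Let $M=M_{7V}$, and let $\gamma_1,\gamma_2$ be optimal curves with speeds at most $V$. Set $z=\gamma_1-\gamma_2$, $w=z'$ and $P=P_{\gamma_1}-P_{\gamma_2}$. Let $A\ge1$ be a large constant, depending only on $M$, and assume $A^2\sqrt\eps\le\theta\le1$. Define
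\[
\delta=\theta/A,\qquad\Psi=|w|^2-|z|^2/\delta^2 .
\]
Note that $A\sqrt\eps\le\delta\le1/A$.

\begin{lemma}\label{lem:Psi}
If $A$ is large enough, then $\Psi''\ge\Psi/(2M\eps)$ at every $t\in[\theta,T-\theta]$ such that $\Psi(t)>0$.
\end{lemma}
\begin{proof}
At such a time $|z|\le\delta|w|$. Fix $\chi_0,\chi_1\in C_c^\infty(-1,1)$ with $|\chi_i'|\le2$, $(\chi_0,\chi_0')(0)=(1,0)$ and $(\chi_1,\chi_1')(0)=(0,1)$. Consider the exchange
\[
h_\pm(s)=\frac{\pm z(t)-\delta w(t)}2\,\chi_0\Big(\frac{s-t}\theta\Big)\pm\frac{\sqrt\eps\,w(t)}2\,\chi_1\Big(\frac{s-t}{\sqrt\eps}\Big).
\]
It satisfies $h(T)=0$ and $|h'|\le3|w(t)|\le6V$. At time $t$ we have $h_++h_-=-\delta w$ and $h_+'+h_-'=0$. Lemma \ref{lem:exchange} with $k_0=k_1=M$ gives
\[
\delta\,P\cdot w\le C_1\big(\delta^2/\theta+\sqrt\eps\big)|w|^2,
\]
where $C_1$ depends only on $M$. Hence $P\cdot w\le2C_1|w|^2/A$.

By the definition of $P$ and by (L), for large $A$,
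\begin{align*}
\eps\,w''\cdot w&=\big(D_vL(\gamma_1,\gamma_1',\mu_t)-D_vL(\gamma_2,\gamma_2',\mu_t)-P\big)\cdot w\\
&\ge\Big(\frac1M-M\delta-\frac{2C_1}A\Big)|w|^2\ge\frac{|w|^2}{2M}.
\end{align*}
Moreover $|w'|^2-z\cdot w'/\delta^2\ge-|z|^2/(4\delta^4)\ge-|w|^2/(4\delta^2)$. Therefore
\[
\tfrac12\Psi''=w\cdot w''+|w'|^2-\frac{z\cdot w'+|w|^2}{\delta^2}\ge\Big(\frac1{2M}-\frac5{4A^2}\Big)\frac{|w|^2}\eps\ge\frac\Psi{4M\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Let $a=(2M\eps)^{-1/2}$ and
\[
\overline\Psi(t)=4V^2\big(e^{-a(t-\theta)}+e^{-a(T-\theta-t)}\big).
\]
We have $\Psi\le\overline\Psi$ at $t=\theta$ and at $t=T-\theta$. At a positive interior maximum of $\Psi-\overline\Psi$, Lemma \ref{lem:Psi} would give $(\Psi-\overline\Psi)''\ge a^2(\Psi-\overline\Psi)>0$, which is impossible. So $\Psi\le\overline\Psi$ on $[\theta,T-\theta]$, and
\[
|w(t)|\le\frac A\theta|z(t)|+3V\exp\Big(-\frac a2\big(\min\{t,T-t\}-\theta\big)\Big).
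\]
This holds for all pairs in a set of curves of full $\eta$-measure, and Lemma \ref{lem:graph} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMMT} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, \emph{Deterministic mean field games with control on the acceleration}, NoDEA 27 (2020); arXiv:1908.03330.

\bibitem{AB} O. Alvarez, M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc. 204 (2010).

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{vdB} J. B. van den Berg, \emph{The phase-plane picture for a class of fourth-order conservative differential equations}, J. Differential Equations 161 (2000).

\bibitem{CM1} P. Cannarsa, C. Mendico, \emph{Mild and weak solutions of mean field game problems for linear control systems}, Minimax Theory Appl. 5 (2020).

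\bibitem{CM2} P. Cannarsa, C. Mendico, \emph{Rate of convergence for first-order singular perturbation problems: Hamilton--Jacobi--Isaacs equations and mean field games of acceleration}, arXiv:2402.11521.

\bibitem{CaM} P. Cardaliaguet, C. Mendico, \emph{Ergodic behavior of control and mean field games problems depending on acceleration}, Nonlinear Anal. 203 (2021); arXiv:2007.02704.

\bibitem{DvS} G. T. Dee, W. van Saarloos, \emph{Bistable systems with propagating fronts leading to pattern formation}, Phys. Rev. Lett. 60 (1988).

\bibitem{ELT} S. Engelberg, H. Liu, E. Tadmor, \emph{Critical thresholds in Euler--Poisson equations}, Indiana Univ. Math. J. 50 (2001).

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).

\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

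\bibitem{Ma} J. N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. 207 (1991).

\bibitem{Me} C. Mendico, \emph{A singular perturbation problem for mean field games of acceleration: application to mean field games of control}, arXiv:2107.08479.

\bibitem{MS} X. Mora, J. Sol\`a-Morales, \emph{The singular limit dynamics of semilinear damped wave equations}, J. Differential Equations 78 (1989).

\bibitem{Pe} M. A. Peletier, \emph{Generalized monotonicity from global minimization in fourth-order ordinary differential equations}, Nonlinearity 14 (2001), 1221--1238.

\bibitem{SS} F. Santambrogio, W. Shim, \emph{A Cucker--Smale inspired deterministic mean field game with velocity interactions}, SIAM J. Control Optim. 59 (2021); arXiv:2009.07519.

\end{thebibliography}

\end{document}
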